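\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vone}{\mathbf{1}}
\newcommand{\up}{\mathtt{up}}
\newcommand{\dn}{\mathtt{dn}}

\title{A Short Correctness Proof for the Exact\\ Weston-Watkins SVM Subproblem Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Walrus algorithm of Wang and Scott solves the subproblem of the $k$-class
Weston-Watkins support vector machine exactly in $O(k\log k)$ time. Its
published proof characterizes the minimizer and then locates it among the
iterates, which requires a long analysis of ties. In this work, we prove the
same theorem from a single loop invariant: the current threshold lies below
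every breakpoint visited so far. The proof consists of two short lemmas and
uses no Lagrange multipliers, root finding or perturbation. It also shows that
ties may be broken arbitrarily and that the stopping test reduces to one
comparison.
\end{abstract}

\section{Introduction}

The support vector machine (SVM) of \citet{weston1999} is a standard method for
classification with $k$ classes. When it is trained by block coordinate descent
on the dual, every step requires the solution of a small quadratic program,
called the \emph{subproblem}.

\citet{wang2021} introduced an algorithm for this task named \emph{Walrus}.
Their main theorem states that Walrus returns the exact minimizer in
$O(k\log k)$ time. The algorithm is short: it runs through a sorted list,
updates a threshold, and stops when an optimality test succeeds. The hard part
is to show that the test ever succeeds. The proof in their Section~A.5 uses
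twelve lemmas and two corollaries, followed by a division into four cases.

In this work, we prove the theorem by showing that \emph{a failed test is
always followed by another iteration}. Since the list is finite, some test
succeeds. The argument applies to Walrus itself, covers all inputs, and uses no
outside result except the cost of sorting.

\subsection{Related works}

To our knowledge, the only earlier correctness proof for Walrus is that of
\citet{wang2021}. They derive the form of the minimizer from the
Karush-Kuhn-Tucker (KKT) conditions, and then show that some position in the
list reproduces exactly its numbers of capped and of interior coordinates. Our
Lemma~\ref{lem:halt} replaces this entire development. Our
Lemma~\ref{lem:opt} is the usual first-order sufficiency argument, and
corresponds to one direction of their lemma on checking the KKT conditions.

The subproblem also belongs to older families of problems. With the sum of the
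coordinates as an extra variable, it is a continuous quadratic knapsack
problem. These can be solved by sorting breakpoints \citep{helgason1980}, and
even in linear time \citep{brucker1984,kiwiel2008}. It is also a proximal step
in a diagonal plus rank-one metric, which \citet[Theorem~7 and
Proposition~10]{becker2012} compute by sorting. The shortest route we know in
this literature has three steps: use the KKT theorem or duality to reduce to a
scalar equation, show that the equation is monotone and piecewise affine, and
isolate the piece containing the root. This gives the complexity bound for a
root-finding procedure. To obtain the theorem on Walrus, one must still match
the pieces with the iterations and justify the stopping test. We argue about
the test directly and need none of the three steps.

The idea of updating a threshold like a running average comes from work on
projection onto the simplex. \citet[Remark~1]{wang2013} note that a sorted scan
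can stop once the next entry does not exceed the threshold. \citet{condat2016}
and \citet{liu2026} analyze insertions into and deletions from such an average.
There each coordinate has one bound, and correctness rests on the threshold
being nondecreasing. The threshold of Walrus moves in both directions, so we
use a different invariant.

\subsection{Notations}

Throughout, $k\ge2$ and $m:=k-1$. A prime denotes transposition, $\|\cdot\|$ is
the Euclidean norm, and $\vone\in\mathbb{R}^m$ is the all-ones vector. We write
$\bm{\Theta}:=\mathbf{I}+\vone\vone'$. Running time counts exact arithmetic
operations and comparisons.

\section{The Weston-Watkins subproblem}

Given $v\in\mathbb{R}^m$ and $C>0$, the subproblem is
\begin{equation}
  \label{eq:S}\tag{S}
  \min_{b\in[0,C]^m}\ f(b):=\tfrac12\,b'\bm{\Theta}b-v'b .
\end{equation}
Its derivation from the SVM dual is in \citet[Section~3]{wang2021} and plays no
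role below. The following is their Theorem~3.4, with the added freedom to break
ties in any way.

\begin{theorem}
  \label{thm:main}
  For every $v\in\mathbb{R}^{k-1}$ and $C>0$, problem \eqref{eq:S} has a unique
  minimizer, and Walrus (Algorithm~\ref{alg:walrus}) returns it in
  $O(k\log k)$ time. This holds however ties are broken in the two sorts.
\end{theorem}

The next section states the algorithm and gives the complete proof.

\section{Proof of \texorpdfstring{Theorem~\ref{thm:main}}{the main theorem}}

\subsection{Intuition}

If an average is below $z$, then it remains below $z$ when a copy of $z$ is
inserted or deleted. Each iteration of Walrus changes its threshold in just
this way, where $z$ is the next number in a decreasing list. So the threshold
cannot jump over the number being visited. Consequently, the test can fail only
because some unvisited number is too large, and in that case the list is not
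yet exhausted.

\subsection{The solver and its variables}

Walrus sorts $v$ so that $v_1\ge\dots\ge v_m$. It maintains counters $p,q$, a
sum $S$ and a threshold $\gamma$, which describe the candidate
\begin{equation}
  \label{eq:b}
  b=(\underbrace{C,\dots,C}_{p},\ v_{p+1}-\gamma,\dots,v_q-\gamma,\
     \underbrace{0,\dots,0}_{m-q})'.
\end{equation}
It accepts the candidate when all of the following hold:
\begin{equation}
  \label{eq:T}\tag{T}
  \begin{cases}
    \gamma\le v_p-C & \text{if } p>0,\\
    v_{p+1}-C\le\gamma\le v_q & \text{if } p<q,\\
    v_{q+1}\le\gamma & \text{if } q<m.
  \end{cases}
\end{equation}
Algorithm~\ref{alg:walrus} is Algorithm~2 of \citet{wang2021} with the
subroutines written inline. In their notation, $p=n_{\mathfrak u}^t$,
$q=n_{\mathfrak u}^t+n_{\mathfrak m}^t$, $\gamma=\widehat\gamma^t$, and
\eqref{eq:T} is $\mathtt{KKT\_cond}$. They break ties in line~\ref{line:list}
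by placing $\up$ before $\dn$.\footnote{We correct one misprinted index. Their
subroutine $\mathtt{update\_vars}$ subtracts
$v_{\langle n_{\mathfrak u}^{t-1}\rangle}$ in an $\up$ step, which is undefined
at the first such step. The sum that $S^t$ is stated to maintain requires
$v_{\langle n_{\mathfrak u}^{t}\rangle}$, as in line~\ref{line:up}.}

\begin{algorithm}[ht]
  \caption{Walrus \citep{wang2021}}
  \label{alg:walrus}
  \begin{algorithmic}[1]
    \STATE Relabel the coordinates so that $v_1\ge\dots\ge v_m$.
    \STATE \textbf{if} $v_1\le0$ \textbf{then return} the zero vector
    \STATE $(p,q,S,\gamma)\gets(0,0,0,0)$
    \STATE \label{line:list}List the pairs $(v_i,\dn)$ with $v_i>0$ and
      $(v_i-C,\up)$ with $v_i>C$, in nonincreasing order of their first entries.
    \FOR{each pair $(z,\delta)$ of the list, in order}
      \STATE \textbf{if} $\delta=\dn$ \textbf{then}
        $q\gets q+1$; \ $S\gets S+v_q$
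      \STATE \label{line:up}\textbf{if} $\delta=\up$ \textbf{then}
        $p\gets p+1$; \ $S\gets S-v_p$
      \STATE \label{line:gamma}$\gamma\gets(Cp+S)/(q-p+1)$
      \STATE \textbf{if} \eqref{eq:T} holds \textbf{then return} the vector
        \eqref{eq:b}, with the relabeling undone
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

A \emph{state} is either the initial value $(0,0,0,0)$ of $(p,q,S,\gamma)$ or
its value after line~\ref{line:gamma}. We call the $2m$ numbers $v_i$ and
$v_i-C$, counted with multiplicity, the \emph{breakpoints}. The list consists
of the positive ones.

Identical pairs are interchangeable, so we may take pairs with the same tag to
be listed in order of $i$. In any state, the visited breakpoints are then
exactly
\begin{equation}
  \label{eq:visited}
  v_1,\dots,v_q\qquad\text{and}\qquad v_1-C,\dots,v_p-C .
\end{equation}
Since $v_i$ is visited before $v_i-C$, we have $p\le q$, and so
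$S=v_{p+1}+\dots+v_q\ge0$. Thus
\begin{equation}
  \label{eq:ND}
  \gamma=N/D\ge0,\qquad\text{where } N:=Cp+S \text{ and } D:=q-p+1\ge1 .
\end{equation}

\subsection{Checking optimality}

\begin{lemma}
  \label{lem:opt}
  If a state satisfies \eqref{eq:T}, then its candidate $b$ is the unique
  minimizer of \eqref{eq:S}.
\end{lemma}

\begin{proof}
  We have $\vone'b=N-(D-1)\gamma=\gamma$, so $r:=\bm{\Theta}b-v$ has entries
  $r_i=b_i+\gamma-v_i$. Since $v$ is sorted, \eqref{eq:b} and \eqref{eq:T} give
  \[
    b_i=C,\ r_i\le0\ \ (i\le p),\qquad
    0\le b_i\le C,\ r_i=0\ \ (p<i\le q),\qquad
    b_i=0,\ r_i\ge0\ \ (i>q).
  \]
  Hence $b$ is feasible, and every $a\in[0,C]^m$ satisfies $r'(a-b)\ge0$.
  Therefore
  \[
    f(a)-f(b)=r'(a-b)+\tfrac12(a-b)'\bm{\Theta}(a-b)\ge\tfrac12\|a-b\|^2 .
    \qedhere
  \]
\end{proof}

\subsection{The loop invariant}

\begin{lemma}
  \label{lem:halt}
  If $v_1>0$, then \eqref{eq:T} holds in some iteration of the loop.
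\end{lemma}

\begin{proof}
  The invariant is
  \begin{equation}
    \label{eq:I}\tag{I}
    \gamma\text{ is strictly smaller than every visited breakpoint.}
  \end{equation}
  In the initial state, \eqref{eq:I} holds vacuously and \eqref{eq:T} fails
  because $v_1>0=\gamma$.

  Consider any state in which \eqref{eq:I} holds and \eqref{eq:T} fails. By
  \eqref{eq:visited}, the upper bounds on $\gamma$ in \eqref{eq:T} are visited
  breakpoints, and the lower bounds are unvisited ones. The upper bounds hold
  by \eqref{eq:I}, so some unvisited breakpoint exceeds $\gamma$. As
  $\gamma\ge0$, that breakpoint is on the list. Hence there is a next
  iteration, and it visits some $z>\gamma$ because the list is sorted. In other
  words, $Dz-N>0$.

  This iteration replaces $(N,D)$ by $(N+z,D+1)$ if its tag is $\dn$, and by
  $(N-z,D-1)$ if its tag is $\up$. Either way, $Dz-N$ is unchanged. The new $D$
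  is positive by \eqref{eq:ND}, so the new $\gamma$ is still below $z$. Since
  $z$ is now the smallest visited breakpoint, \eqref{eq:I} holds again.

  By induction, every failure of \eqref{eq:T} is followed by another iteration.
  The list is finite, so \eqref{eq:T} eventually holds.
\end{proof}

\subsection{Putting the pieces together}

If $v_1\le0$, then the initial state satisfies \eqref{eq:T}, and its candidate
is the zero vector returned by the algorithm. If $v_1>0$, then by
Lemma~\ref{lem:halt} the algorithm again returns the candidate of a state
satisfying \eqref{eq:T}. By Lemma~\ref{lem:opt}, the output is the unique
minimizer.

The two sorts take $O(k\log k)$ time. There are at most $2m$ iterations, each
of constant cost, and the output is written once in $O(k)$ time. No step
depended on how ties were broken. This proves Theorem~\ref{thm:main}. \qed

\section{Discussions and future works}

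We proved the correctness of Walrus from the invariant \eqref{eq:I}. The same
invariant determines exactly where the algorithm stops.

\begin{corollary}
  \label{cor:stop}
  In each iteration that Walrus executes, \eqref{eq:T} fails if and only if the
  list has a next breakpoint and that breakpoint exceeds $\gamma$. When the
  loop returns $b$, the visited breakpoints are exactly those greater than
  $\vone'b$.
\end{corollary}

\begin{proof}
  The proof of Lemma~\ref{lem:halt} gives the ``only if'' direction and shows
  that \eqref{eq:I} holds in every executed iteration. Now suppose that
  \eqref{eq:T} holds. Then $v_i-C\le\gamma$ for $p<i\le q$, and
  $v_i-C<v_i\le\gamma$ for $i>q$. So no unvisited breakpoint exceeds $\gamma$,
  which gives the ``if'' direction. Together with \eqref{eq:I} and
  $\gamma=\vone'b$, it also gives the last statement.
\end{proof}

Thus one comparison can replace the four in \eqref{eq:T}, and Walrus never
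stops partway through a group of equal breakpoints. This explains why ties need
no analysis. For example, take $C=1$ and $v=(5,3,2)'$. The list is
\[
  (5,\dn),\ (4,\up),\ (3,\dn),\ (2,\up),\ (2,\dn),\ (1,\up).
\]
The threshold takes the values $5/2$, $1$, $2$, and the third iteration returns
$b=(1,1,0)'$ with $(p,q)=(1,2)$. Since $b$ has two capped coordinates, the
proof of \citet{wang2021} looks instead for $(p,q)=(2,2)$. That pair belongs to
the fourth position, which lies inside a tie and is never reached.

To compare with the knapsack literature, the scalar equation used there is
$h(x)=0$, where
\[
  h(x):=x-\sum_{i=1}^m\max\{0,\min\{C,v_i-x\}\}.
\]
The quantity $Dz-N$ in Lemma~\ref{lem:halt} equals $h(z)$. It is unchanged by
an iteration because adjacent affine pieces of $h$ agree at their common
breakpoint. This one identity is all that our halting argument keeps of the
root-finding theory. In particular, the existence of a root and of a minimizer
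are consequences of the proof.

Like the original theorem, our result concerns exact arithmetic. A natural next
step is a floating-point error analysis of the one-comparison test in
Corollary~\ref{cor:stop}.

\end{document}
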